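\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.05in]{geometry}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\Lo}{\mathsf L}
\newcommand{\No}{\mathsf N}
\theoremstyle{plain}
\newtheorem{theorem}{THEOREM}
\newtheorem{corollary}{COROLLARY}
\newtheorem{assumption}{ASSUMPTION}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{DEFINITION}
\newtheorem{example}{EXAMPLE}
\newtheorem{remark}{Remark}

\begin{document}

\title{Logit, Probit, and the Exact Limits of Ranking Recovery under Limited Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when choice probabilities reveal the ranking of two utility indices under exogenous consideration sets and an unknown exchangeable distribution of unobservables. \citet{K} characterized the attention probabilities that permit a linear rule in two choice probabilities, and gave a sufficient balance condition for general linear rules. We show that this condition is necessary for recovery by any rule. Two distributions expose every violation: either all full-support exchangeable distributions share one linear ranking boundary, or the logit and probit boundaries differ almost everywhere. The proof establishes that probit choice probabilities are algebraically independent across menus. Without balance, the sharp ranking rule is piecewise linear. A linear program gives the largest width of its inconclusive region, up to a factor depending only on the number of alternatives. With three alternatives the region is found exactly.

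\begin{description}
\item[Keywords:] Multinomial choice; Consideration sets; Ranking recovery; Ranking ambiguity; Logit; Probit; Algebraic independence
\end{description}
\end{abstract}

\section{Introduction}

In the binary response model of \citet{M85,M88}, the sign of a utility index can be read from a choice probability by comparing it with a threshold. The threshold is the same for every admissible distribution of the unobservables. The multinomial counterpart is the rank order property of \citet{M75},
\[
P(Y=j\mid\mathbf x)\geq P(Y=k\mid\mathbf x)\iff x_j\beta_j\geq x_k\beta_k ,
\]
which holds under full attention for exchangeable unobservables with full support \citep{GHP,Fox}.

Under limited attention an alternative may be chosen often because it is considered often. \citet{K} asks when a correction based on the attention probabilities alone restores the ranking. Her Theorems 4 and 5 show that a linear boundary involving only the two alternatives being compared exists exactly when a rank condition holds. Her Theorem 6 gives a weaker balance condition that is sufficient for a linear boundary involving all the choice probabilities. Outside these conditions she exhibits ambiguity in a three-alternative example built from normal mixtures. These results leave open whether balance is necessary for a linear rule, whether a nonlinear rule can succeed without it, and whether ambiguity persists under familiar i.i.d.\ distributions.

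This paper answers the three questions for any number of alternatives and any connected attention structure. It makes two main contributions.

The first is an exact characterization (Theorem~\ref{th:main}). The ranking of a pair can be recovered by some rule if and only if the pair is balanced. When it is not, no distribution has a linear boundary, and the logit and probit boundaries differ almost everywhere. Thus a researcher who knows that the model is either logit or probit can recover a ranking under exactly the same attention structures as one who knows only exchangeability and full support. The same equivalence holds for every feature of the ranking, such as the identity of the best alternative (Corollary~\ref{cor:feature}).

The second contribution measures what is lost without balance (Theorem~\ref{th:size}). The probability vectors compatible with both rankings lie between two piecewise linear boundaries. The largest gap between the boundaries is bounded above and below by multiples of an explicit index of imbalance, uniformly over attention structures. With three alternatives, the ambiguous region has area $|\det C|/12$, where $C$ is the matrix in Komarova's rank condition.

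Apart from \citet{K}, the paper is related to three lines of work. \citet{Fox} and \citet{BMT} study versions of the rank order property with unobserved choice sets, and \citet{SW} and \citet{Ng} show that counting wins recovers rankings when menus are sampled uniformly. \citet{AR} study the data considered here, a distribution of menus together with aggregate choice shares, and show that logit rationalizes essentially all such data, often with identified parameters. Our results say when the ranking of those parameters depends on the logit assumption. Finally, the proof uses the algebra of iterated integrals \citep{Ree,Rad,DDMS}.

Section~\ref{sec:model} describes the model and reviews the known linear rules. Section~\ref{sec:results} states the results, and Section~\ref{sec:concl} concludes. Proofs are in the appendices.

\section{Multinomial choice with consideration sets}\label{sec:model}

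\subsection{Environment and notation}

The alternatives are $\mathcal J=\{1,\dots,J\}$, with $J\geq3$. Latent utilities are $U_j=v_j+\varepsilon_j$, where $v_j=x_j\beta_j$. A nonempty menu $A\subseteq\mathcal J$ is considered with probability $\gamma_A$, and is \emph{active} if $\gamma_A>0$. These probabilities are taken as given. Let $G$ be the graph on $\mathcal J$ in which two alternatives are adjacent if they share an active menu.

\begin{assumption}\label{as:menu}
The menu is independent of $(\mathbf x,\varepsilon)$, the agent maximizes $U_j$ over it, and $G$ is connected.
\end{assumption}

\begin{assumption}\label{as:err}
The distribution of $\varepsilon\mid\mathbf x$ belongs to the class $\cF$ of exchangeable, absolutely continuous distributions with support $\R^J$.
\end{assumption}

Both assumptions are maintained throughout. Remark~\ref{rem:support} treats bounded supports. We write $\Lo\in\cF$ for i.i.d.\ standard Gumbel unobservables (logit), and $\No\in\cF$ for i.i.d.\ standard normal ones (probit).

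Let $q^A_j(v,F)$ be the probability that $j$ is chosen from $A$. The vector of choice probabilities is $p=\Psi_F(v)$, where
\[
\Psi_F(v)_j=\sum_{A\ni j}\gamma_A\,q^A_j(v,F).
\]
Total indifference gives $\pi^*=\Psi_F(0)$, with $\pi^*_j=\sum_{A\ni j}\gamma_A/|A|$. Let $\Delta_A$ be the simplex of probability vectors supported on $A$, and set $\cQ=\relint\sum_A\gamma_A\Delta_A$. Since $G$ is connected, $\cQ$ has dimension $J-1$.

We label the pair of interest $\{1,2\}$ and write
\[
O=\{3,\dots,J\},\qquad V=\{v\in\R^J:v_1=v_2=0\},\qquad \cQ_O=\{p_O:p\in\cQ\}.
\]
The set $\cQ_O$ is open and convex in $\R^{J-2}$. All definitions extend to other pairs by relabeling.

\begin{definition}
The ranking of $\{1,2\}$ is \emph{recovered} if $\Psi_F(v)=\Psi_{F'}(v')$, with $F,F'\in\cF$, implies $\sign(v_1-v_2)=\sign(v_1'-v_2')$. A probability vector is \emph{ambiguous} if it is generated both by some $(v,F)$ with $v_1>v_2$ and by some $(v',F')$ with $v_1'<v_2'$.
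\end{definition}

This is recovery at the \emph{Behavioral environment} level of \citet{K}, with the index differences ranging over $\R^{J-1}$ as in her converse results. Because the unobservables can be rescaled, nothing changes if the index differences cover only a neighborhood of zero.

For a fixed distribution, the ranking always has a threshold form.

\begin{prop}\label{prop:threshold}
For each $F\in\cF$, the image of $\Psi_F$ is $\cQ$, and $v\mapsto\Psi_F(v)_O$ is a homeomorphism from $V$ onto $\cQ_O$. Define the continuous function $T_F$ on $\cQ_O$ by $T_F(\Psi_F(v)_O)=\Psi_F(v)_1$ for $v\in V$. Then, for every $u\in\R^J$ and $p=\Psi_F(u)$,
\begin{equation}\label{eq:threshold}
\sign(u_1-u_2)=\sign\bigl(p_1-T_F(p_O)\bigr).
\end{equation}
\end{prop}

A vector strictly between the graphs of $T_F$ and $T_{F'}$ belongs to $\cQ$ by convexity. It is therefore generated under both distributions, with opposite rankings. Hence the ranking is recovered exactly when $T_F$ does not depend on $F$.

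\subsection{Review of linear separators}

To each nonempty $S\subseteq O$ attach the two columns
\begin{equation}\label{eq:columns}
\begin{pmatrix}\gamma_{S\cup\{1,2\}}\\ \gamma_{S\cup\{1,2\}}\end{pmatrix},
\qquad
\begin{pmatrix}\gamma_{S\cup\{1\}}\\ \gamma_{S\cup\{2\}}\end{pmatrix},
\end{equation}
and collect all these columns in a matrix $C$. Theorems 4 and 5 of \citet{K} show that the vectors generated with $v_1=v_2$ satisfy a nontrivial affine equation in $(p_1,p_2)$ if and only if $C$ has rank less than two. Her Theorem 6 assumes that there are numbers $c_s$, $s\in O$, which are constant on each active menu contained in $O$ and satisfy, for all $s\in S\subseteq O$,
\begin{equation}\label{eq:K6}
(\gamma_{S\cup\{1\}}+\gamma_{S\cup\{2\}})c_s=\gamma_{S\cup\{1\}}-\gamma_{S\cup\{2\}},
\qquad \gamma_{S\cup\{1,2\}}\,c_s=0 .
\end{equation}
It concludes that $(p_1-\pi_1^*)-(p_2-\pi_2^*)+\sum_{s\in O}c_s(p_s-\pi^*_s)$ has the sign of $v_1-v_2$ for every $F\in\cF$. The following rank form of her hypothesis is convenient. The equivalence is checked in Lemma~\ref{lem:M}.

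\begin{definition}
A \emph{block} is a connected component of $G$ after $1$ and $2$ are deleted. For a block $K$, let $C_K$ consist of the columns \eqref{eq:columns} with $S\subseteq K$. The pair $\{1,2\}$ is \emph{balanced} if every $C_K$ has rank one.
\end{definition}

Connectedness gives $C_K\neq0$. Let $\theta_K$ be the sum of the first row of $C_K$ divided by the sum of all its entries.

\section{Ranking recovery by arbitrary rules}\label{sec:results}

\subsection{One pair: General theorem (any $J$)}

\begin{theorem}[Exact condition for ranking recovery]\label{th:main}
Suppose Assumptions \ref{as:menu} and \ref{as:err} hold.

\textbf{A.} If $\{1,2\}$ is balanced, then for every $F\in\cF$,
\begin{equation}\label{eq:linear}
T_F(r)=\pi_1^*-\sum_K\theta_K\sum_{s\in K}(r_s-\pi_s^*).
\end{equation}

\textbf{B.} If $\{1,2\}$ is not balanced, then $T_F$ is not affine for any $F\in\cF$.

\textbf{C.} If $\{1,2\}$ is not balanced, then every nonzero real polynomial $R$ in $J-1$ variables satisfies $R(T_{\No}(r),r)\neq0$ for almost every $r\in\cQ_O$. In particular,
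\[
T_{\No}(r)\neq T_{\Lo}(r)\quad\text{for almost every }r\in\cQ_O .
\]

Consequently, the following are equivalent:
\begin{enumerate}
\item[(a)] the ranking of $\{1,2\}$ is recovered;
\item[(b)] logit and probit never generate the same probability vector with opposite strict rankings of $\{1,2\}$;
\item[(c)] $T_F$ is affine for at least one $F\in\cF$;
\item[(d)] $\{1,2\}$ is balanced.
\end{enumerate}
\end{theorem}

Part A restates the full-support case of Komarova's Theorem 6. Parts B and C are new. Part B extends her necessity result from two coordinates to all linear rules, and Part C removes the restriction to linear rules.

Part C also shows that the failure cannot be avoided by restricting attention to part of the boundary. The ambiguous vectors between the two graphs form an open set that comes arbitrarily close to every point of either graph, including $\pi^*$. Nor does it help to assume independence, smoothness or log-concavity, since logit and probit have all these properties.

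\begin{example}
1. \emph{Independent attention.} Let each $j$ be noticed independently with probability $a_j\in(0,1)$, as in \citet{MM}, and condition on a nonempty menu. There is one block. Its columns are positive multiples of $(1,1)^\top$ and of $(a_1/(1-a_1),\,a_2/(1-a_2))^\top$. The ranking is therefore recovered if and only if $a_1=a_2$. If $a_1\neq a_2$, no correction for the difference works for both logit and probit, even when all the $a_j$ are known.

2. \emph{The choice of the two distributions matters.} Let the active menus be $\{1,3\}$, $\{3,4\}$ and $\{2,4\}$. The pair $\{1,2\}$ is not balanced. Yet Gumbel unobservables and their negatives have the same pairwise differences in distribution, and hence the same threshold. So (b) cannot be stated for an arbitrary pair of distinct distributions.
\end{example}

\begin{remark}\label{rem:support}
\citet{K} also admits any convex support with nonempty interior. In that larger class, recovery at all attainable vectors holds if and only if the pair is balanced and $\gamma_{\{1,2\}}>0$. Sufficiency is part of her Theorem 6, and balance is necessary by Theorem~\ref{th:main}. If $\gamma_{\{1,2\}}=0$, take i.i.d.\ uniform unobservables on $[0,1]$ and $v_s=3$ for $s\in O$. Then $(v_1,v_2)=(1,0)$ and $(v_1,v_2)=(0,1)$ give the same choice probabilities.
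\end{remark}

\subsection{Why two distributions are enough}

For $v\in V$, the probabilities $q^A_j$ obey some obvious linear relations. They sum to one within each menu, and they are unchanged when the labels $1$ and $2$ are exchanged. To remove these relations, define
\[
\Lambda=\{(A,s):\ s\in A\cap O,\ \ s\neq\min A,\ \ 2\in A\Rightarrow1\in A\},
\]
and let $y(v,F)=(q^A_s(v,F))_{(A,s)\in\Lambda}$ and $y^*=(1/|A|)_{(A,s)\in\Lambda}$. Define a $J\times|\Lambda|$ matrix $M$ through its transpose. For $c\in\R^J$ and $s\in S\subseteq O$,
\begin{equation}\label{eq:M}
\begin{aligned}
(M^\top c)_{S,s}&=\gamma_S\,(c_s-c_{\min S})\qquad(s\neq\min S),\\
(M^\top c)_{S\cup\{1\},s}&=\gamma_{S\cup\{1\}}(c_s-c_1)+\gamma_{S\cup\{2\}}(c_s-c_2),\\
(M^\top c)_{S\cup\{1,2\},s}&=\gamma_{S\cup\{1,2\}}\bigl(c_s-\tfrac12(c_1+c_2)\bigr).
\end{aligned}
\end{equation}
Call $c$ \emph{normalized} if $c_1=1$ and $c_2=0$.

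\begin{lemma}\label{lem:M}
For all $v\in V$ and $F\in\cF$,
\begin{equation}\label{eq:factor}
\Psi_F(v)-\pi^*=M\bigl(y(v,F)-y^*\bigr).
\end{equation}
The pair $\{1,2\}$ is balanced if and only if $M^\top c=0$ for some normalized $c$, and in that case $c=\theta_K$ on each block $K$. Balance is also equivalent to the hypothesis of Theorem 6 of \citet{K}.
\end{lemma}

Logit probabilities are rational functions of the $e^{v_j}$, so the logit boundary always satisfies a polynomial equation. The next result shows that probit behaves in the opposite way.

\begin{prop}[Algebraic independence of probit probabilities]\label{prop:indep}
Let $v\in V$ have coordinates $v_3,\dots,v_J$ that are algebraically independent over $\mathbb Q$. Then no nonzero real polynomial on $\R^\Lambda$ vanishes at $y(tv,\No)$ for all $t>0$.
\end{prop}

A polynomial equation for the probit boundary must therefore hold on the whole affine space $\pi^*+M\R^\Lambda$. By \eqref{eq:factor}, it then holds for the boundary of every distribution. This is how agreement between two distributions extends to all of them.

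\subsection{The best alternative and the complete ranking}

A researcher may want only some feature $\Theta$ of the ranking, that is, a function on the strict orderings of $\mathcal J$. Say that $\Theta$ is \emph{recovered} if any two index vectors without ties that generate the same probability vector, under possibly different members of $\cF$, have the same value of $\Theta$. Call a pair \emph{pivotal} if, in some ordering where its members are adjacent, exchanging them changes $\Theta$.

\begin{corollary}\label{cor:feature}
A feature $\Theta$ is recovered if and only if every pivotal pair is balanced. Otherwise logit and probit give different values of $\Theta$ at some probability vector.
\end{corollary}

Every pair is pivotal for the best alternative, and also for the set of the best $m$ alternatives when $1\leq m<J$. Recovering any of these thus requires as much as recovering the complete ranking. The structures that allow it can be listed.

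\begin{corollary}\label{cor:all}
Every pair is balanced if and only if one of the following holds:
\begin{enumerate}
\item[(i)] for $|A|\geq2$, the probability $\gamma_A$ depends only on $|A|$;
\item[(ii)] no active menu has more than two elements, and $\gamma_{\{j,k\}}=\omega_j\omega_k$ for some positive $\omega_1,\dots,\omega_J$ and all $j\neq k$;
\item[(iii)] for some $h$, the active non-singleton menus are exactly $\{h,j\}$, $j\neq h$.
\end{enumerate}
The indices are then ordered as the scores $p_j-\pi_j^*$ in case (i), and $(p_j-\pi_j^*)/\omega_j$ in case (ii). In case (iii) the scores are $(p_j-\pi_j^*)/\gamma_{\{h,j\}}$ for $j\neq h$, and $0$ for $h$.
\end{corollary}

Rescaled scores and case (iii) already appear in the proof of Corollary 2 of \citet{K}, which obtains $J!$ ranking regions when $C$ has rank one for every pair. Her Corollary 3 assumes only that every pair is balanced, and leaves the number and shape of the regions undetermined. In all three cases above $C$ has rank one for every pair. Her two hypotheses are therefore equivalent, and there are always $J!$ regions.

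\subsection{When balance fails: The extent of ambiguity}

Let $\underline T=\inf_{F\in\cF}T_F$ and $\overline T=\sup_{F\in\cF}T_F$. By Proposition~\ref{prop:threshold}, a vector $p\in\cQ$ is ambiguous if and only if
\begin{equation}\label{eq:amb}
\underline T(p_O)<p_1<\overline T(p_O).
\end{equation}
These two functions thus describe the sharp ranking rule. Measure the imbalance of the pair by
\[
\delta=\min\{\|M^\top c\|_1:\ c\text{ normalized}\}.
\]
This is a linear program whose data are the attention probabilities, and $\delta=0$ exactly when the pair is balanced.

\begin{theorem}[Shape and size of the ambiguous region]\label{th:size}
Suppose Assumptions \ref{as:menu} and \ref{as:err} hold.

\textbf{A.} The vectors generated with $v_1=v_2$ form a finite union of relatively open polytopes. The functions $\underline T$ and $\overline T$ are piecewise affine, with finitely many pieces.

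\textbf{B.} There is $\kappa_J>0$, depending only on $J$, such that
\begin{equation}\label{eq:width}
\kappa_J\,\delta\ \leq\ \sup_{r\in\cQ_O}\bigl(\overline T(r)-\underline T(r)\bigr)\ \leq\ \delta .
\end{equation}
If $c$ attains $\delta$ and $p=\Psi_F(v)$ satisfies $|c\cdot(p-\pi^*)|>\delta$, then $v_1-v_2$ has the sign of $c\cdot(p-\pi^*)$.

\textbf{C.} Let $J=3$, and suppose that
$C=\begin{pmatrix}\gamma_{\{1,2,3\}}&\gamma_{\{1,3\}}\\ \gamma_{\{1,2,3\}}&\gamma_{\{2,3\}}\end{pmatrix}$
is nonsingular. Then $p$ is ambiguous if and only if
\begin{equation}\label{eq:J3}
\begin{pmatrix}p_1-\pi_1^*\\ p_2-\pi_2^*\end{pmatrix}
=-\frac12\,C\begin{pmatrix}\rho_1-\frac13\\ \rho_1-\rho_3\end{pmatrix}
\end{equation}
for some $\rho_1,\rho_3>0$ with $\rho_1+\rho_3<1$ and $(\rho_1-\frac13)(\rho_3-\frac13)<0$. In the $(p_1,p_2)$-plane this region has area $|\det C|/12$.
\end{theorem}

By Part B, the linear rule is stable under small departures from balance: it remains valid outside a band of width $2\delta$. No nonlinear rule can make the largest width of its inconclusive region of smaller order. The numerical example of \citet{K} has $\gamma_{\{1,2,3\}}=0.8$, $\gamma_{\{1,3\}}=0.18$ and $\gamma_{\{2,3\}}=0.015$. Part C identifies its entire ambiguous region as two quadrilaterals with a common vertex at $\pi^*$ and total area $0.011$.

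\section{Conclusion}\label{sec:concl}

With exogenous consideration sets, balance is the exact condition for distribution-free recovery of a pairwise ranking. Allowing nonlinear rules does not weaken it, and neither does reducing the admissible distributions to logit and probit. Without balance, a linear rule still reveals the ranking outside a band whose width has the best possible order.

The analysis takes the attention probabilities as known. The proof does not give an explicit value of $\kappa_J$, and the sharp boundaries are obtained in closed form only for $J=3$.

\begin{thebibliography}{99}

\bibitem[Azrieli and Rehbeck(2025)]{AR}
Azrieli, Y. and J. Rehbeck (2025): ``Marginal Stochastic Choice,'' manuscript, Ohio State University, version of July 11.

\bibitem[Barseghyan et~al.(2021)]{BMT}
Barseghyan, L., F. Molinari, and M. Thirkettle (2021): ``Discrete Choice under Risk with Limited Consideration,'' \emph{American Economic Review}, 111, 1972--2006.

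\bibitem[Deneufch\^atel et~al.(2011)]{DDMS}
Deneufch\^atel, M., G. H. E. Duchamp, Hoang Ngoc Minh, and A. I. Solomon (2011): ``Independence of Hyperlogarithms over Function Fields via Algebraic Combinatorics,'' arXiv:1101.4497.

\bibitem[Fox(2007)]{Fox}
Fox, J. T. (2007): ``Semiparametric Estimation of Multinomial Discrete-Choice Models Using a Subset of Choices,'' \emph{RAND Journal of Economics}, 38, 1002--1019.

\bibitem[Goeree et~al.(2005)]{GHP}
Goeree, J. K., C. A. Holt, and T. R. Palfrey (2005): ``Regular Quantal Response Equilibrium,'' \emph{Experimental Economics}, 8, 347--367.

\bibitem[Komarova(2026)]{K}
Komarova, T. (2026): ``Quantile Restrictions, Revealed Rankings, and the Limits of Multinomial Choice,'' arXiv:2608.16708, version of October 13.

\bibitem[Koyama and Takemura(2012)]{KT}
Koyama, T. and A. Takemura (2012): ``Calculation of Orthant Probabilities by the Holonomic Gradient Method,'' arXiv:1211.6822.

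\bibitem[Manski(1975)]{M75}
Manski, C. F. (1975): ``Maximum Score Estimation of the Stochastic Utility Model of Choice,'' \emph{Journal of Econometrics}, 3, 205--228.

\bibitem[Manski(1985)]{M85}
Manski, C. F. (1985): ``Semiparametric Analysis of Discrete Response: Asymptotic Properties of the Maximum Score Estimator,'' \emph{Journal of Econometrics}, 27, 313--333.

\bibitem[Manski(1988)]{M88}
Manski, C. F. (1988): ``Identification of Binary Response Models,'' \emph{Journal of the American Statistical Association}, 83, 729--738.

\bibitem[Manzini and Mariotti(2014)]{MM}
Manzini, P. and M. Mariotti (2014): ``Stochastic Choice and Consideration Sets,'' \emph{Econometrica}, 82, 1153--1176.

\bibitem[McFadden(1981)]{McF}
McFadden, D. (1981): ``Econometric Models of Probabilistic Choice,'' in \emph{Structural Analysis of Discrete Data with Econometric Applications}, MIT Press.

\bibitem[Nguyen(2022)]{Ng}
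Nguyen, D. (2022): ``Efficient and Accurate Top-$K$ Recovery from Choice Data,'' arXiv:2206.11995.

\bibitem[Norets and Takahashi(2013)]{NT}
Norets, A. and S. Takahashi (2013): ``On the Surjectivity of the Mapping between Utilities and Choice Probabilities,'' \emph{Quantitative Economics}, 4, 149--155.

\bibitem[Radford(1979)]{Rad}
Radford, D. E. (1979): ``A Natural Ring Basis for the Shuffle Algebra and an Application to Group Schemes,'' \emph{Journal of Algebra}, 58, 432--454.

\bibitem[Ree(1958)]{Ree}
Ree, R. (1958): ``Lie Elements and an Algebra Associated with Shuffles,'' \emph{Annals of Mathematics}, 68, 210--220.

\bibitem[Reutenauer(1993)]{Reu}
Reutenauer, C. (1993): \emph{Free Lie Algebras}, Oxford University Press.

\bibitem[Shah and Wainwright(2018)]{SW}
Shah, N. B. and M. J. Wainwright (2018): ``Simple, Robust and Optimal Ranking from Pairwise Comparisons,'' \emph{Journal of Machine Learning Research}, 18(199), 1--38.

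\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Proofs for Sections \ref{sec:model} and \ref{sec:results}}

Proposition~\ref{prop:indep} is proved in Appendix~\ref{app:probit}, which does not use the other results.

\medskip\noindent\textbf{Proof of Proposition \ref{prop:threshold}.}
The argument uses the surplus function of \citet{McF}. For related results see \citet{NT} on surjectivity under full attention, and Theorem 7 of \citet{K} on injectivity.

All $q_j^A$ are positive, so $\Psi_F(v)\in\sum_A\gamma_A\relint\Delta_A=\cQ$. Next we show that
\begin{equation}\label{eq:mono}
(u-v)\cdot\bigl(\Psi_F(u)-\Psi_F(v)\bigr)>0\quad\text{whenever $u-v$ is not constant.}
\end{equation}
For a given menu and $\varepsilon$, let $j$ and $k$ be the choices under $u$ and $v$, which are unique almost surely. Adding the two optimality inequalities gives $u_j-v_j\geq u_k-v_k$, strictly if $j\neq k$. By connectedness, $u-v$ is nonconstant on some active menu. For that menu $j\neq k$ on a nonempty open set of $\varepsilon$, which has positive probability. Taking expectations gives \eqref{eq:mono}.

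Define
\[
W(v)=\sum_A\gamma_A\,E\Bigl[\max_{j\in A}(v_j+\varepsilon_j)-\max_{j\in A}\varepsilon_j\Bigr].
\]
The integrands are bounded by $\|v\|_\infty$. The function $W$ is convex with continuous gradient $\Psi_F$, and $W(tv)/t\to\sum_A\gamma_A\max_{j\in A}v_j$ as $t\to\infty$. This limit is the support function of $\sum_A\gamma_A\Delta_A$. It exceeds $p\cdot v$ when $p\in\cQ$ and $v$ is not constant.

Fix $p\in\cQ$. On the subspace $\{v_1=0\}$, the convex function $W(v)-p\cdot v$ tends to infinity along every ray, so its sublevel sets are bounded. A minimizer over this subspace satisfies $\Psi_F(v)=p$, and a minimizer over $V$ satisfies $\Psi_F(v)_O=p_O$. Thus both maps in the proposition are onto. The second is injective by \eqref{eq:mono}, and is a homeomorphism by invariance of domain.

Finally, let $p=\Psi_F(u)$ and take $v\in V$ with $\Psi_F(v)_O=p_O$. The inner product in \eqref{eq:mono} equals $(u_1-u_2)(p_1-T_F(p_O))$. It is positive unless $u-v$ is constant, in which case both factors vanish. $\blacksquare$

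\medskip\noindent\textbf{Proof of Lemma \ref{lem:M}.}
Let $v\in V$. Menus contained in $\{1,2\}$ contribute constants to $\Psi_F(v)$. For nonempty $S\subseteq O$, exchangeability gives $q_s^{S\cup\{2\}}=q_s^{S\cup\{1\}}$ for $s\in S$. The remaining probabilities outside $\Lambda$ are
\begin{gather*}
q^S_{\min S}=1-\sum_{s\in S,\,s\neq\min S}q_s^S,\qquad
q_1^{S\cup\{1\}}=q_2^{S\cup\{2\}}=1-\sum_{s\in S}q_s^{S\cup\{1\}},\\
q_1^{S\cup\{1,2\}}=q_2^{S\cup\{1,2\}}=\frac12\Bigl(1-\sum_{s\in S}q_s^{S\cup\{1,2\}}\Bigr).
\end{gather*}
Substitution shows that, for each $c$, the difference $c\cdot\Psi_F(v)-(M^\top c)\cdot y(v,F)$ does not depend on $v$. Evaluating it at $v=0$ gives \eqref{eq:factor}.

By \eqref{eq:M}, the equation $M^\top c=0$ forces $c$ to be constant on $A\cap O$ for every active $A$, and hence on every block. Each such nonempty $A\cap O$ lies within one block. So, for a normalized $c$ with value $c_K$ on each block $K$, the equation $M^\top c=0$ reads
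\[
(c_K-1,\ c_K)\,C_K=0\quad\text{for every }K.
\]
This requires $C_K$ to have rank one, and summing its columns gives $c_K=\theta_K$. Conversely, if $C_K$ has rank one, each column is a multiple of $(\theta_K,1-\theta_K)^\top$, and $c_K=\theta_K$ is a solution.

Komarova's hypothesis, stated at \eqref{eq:K6}, is that $M^\top c=0$ has a solution with $c_1=1$ and $c_2=-1$. Since $M^\top\mathbf 1=0$, the map $c\mapsto2c-\mathbf 1$ is a bijection from normalized solutions to these solutions. $\blacksquare$

\medskip\noindent\textbf{Proof of Theorem \ref{th:main}.}

\textbf{A.} Take $c$ from Lemma~\ref{lem:M}. By \eqref{eq:factor}, $c\cdot(\Psi_F(v)-\pi^*)=0$ on $V$, which is \eqref{eq:linear}.

\textbf{B.} Suppose $T_F$ is affine. Since $T_F(\pi^*_O)=\pi_1^*$, there is a normalized $c$ with $c\cdot\Psi_F(v)=c\cdot\pi^*$ on $V$. We show that $M^\top c=0$.

Set $v_s=t^2+tc_s$ for $s\in O$ and let $t\to\infty$. With probability tending to one, the choice from a menu $A$ that meets $O$ maximizes $c$ over $A\cap O$. With $v_s=t^2-tc_s$ it minimizes $c$ over $A\cap O$. Subtracting the two limits of $c\cdot\Psi_F(v)$ gives
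\[
\sum_{A:\,A\cap O\neq\varnothing}\gamma_A\Bigl(\max_{A\cap O}c-\min_{A\cap O}c\Bigr)=0 .
\]
Thus $c$ is constant on $A\cap O$ for every active $A$. The first line of \eqref{eq:M} then vanishes. The second and third lines do not depend on $s\in S$; call their values $a_S$ and $b_S$. By \eqref{eq:factor},
\begin{equation}\label{eq:const}
\sum_{\varnothing\neq S\subseteq O}\Bigl(a_S\sum_{s\in S}q_s^{S\cup\{1\}}+b_S\sum_{s\in S}q_s^{S\cup\{1,2\}}\Bigr)\quad\text{is constant on }V.
\end{equation}

The last step follows the necessity proof of Theorem 5 in \citet{K}. Suppose that some $(a_S,b_S)$ is nonzero. Choose such an $S$ that is minimal under inclusion, and fix $s\in S$. Send the indices in $O\setminus S$ to $+\infty$. The terms of \eqref{eq:const} for sets not contained in $S$ tend to constants, and those for proper subsets of $S$ are zero. Then send the indices in $S\setminus\{s\}$ to $-\infty$. It follows that $a_Sq_s^{\{1,s\}}+b_Sq_s^{\{1,2,s\}}$ is constant in $v_s$. At $v_s=-\infty,0,+\infty$ the two probabilities are $(0,0)$, $(\frac12,\frac13)$ and $(1,1)$. These points are not collinear, so $a_S=b_S=0$, a contradiction. Hence $M^\top c=0$, and the pair is balanced.

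\textbf{C.} By Proposition~\ref{prop:threshold} and \eqref{eq:factor}, the image of $z\mapsto(Mz)_O$ contains the open set $\cQ_O-\pi^*_O$. So rows $3,\dots,J$ of $M$ are linearly independent. Since the pair is not balanced, Lemma~\ref{lem:M} shows that row $1$ is outside their span. The affine map that sends $y\in\R^\Lambda$ to the coordinates $(p_1,p_O)$ of $p=\pi^*+M(y-y^*)$ is therefore onto $\R^{J-1}$. Composing $R$ with this map gives a nonzero polynomial on $\R^\Lambda$.

By Proposition~\ref{prop:indep}, the function
\[
v\mapsto R\bigl(\Psi_{\No}(v)_1,\Psi_{\No}(v)_O\bigr)
\]
is not identically zero on $V$. It is real analytic, because each probit probability is the convolution of an indicator function with a normal density. Its zero set is therefore Lebesgue null. The smooth bijection $v\mapsto\Psi_{\No}(v)_O$ carries this set to a null subset of $\cQ_O$. This proves the first claim.

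Under logit, $q_j^A=e^{v_j}/\sum_{k\in A}e^{v_k}$. On $V$, the $J-1$ coordinates $(p_1,p_O)$ are rational functions of the $J-2$ variables $e^{v_s}$, $s\in O$, and so are algebraically dependent. Hence $R(T_{\Lo}(r),r)=0$ on $\cQ_O$ for some nonzero polynomial $R$. Applying the first claim to this $R$ gives $T_{\No}\neq T_{\Lo}$ almost everywhere.

For the equivalences, (d) implies (a) and (c) by Part A and \eqref{eq:threshold}, and (a) implies (b) by definition. Part B shows that (c) implies (d). Part C and the observation after Proposition~\ref{prop:threshold} show that (b) implies (d). $\blacksquare$

\medskip\noindent\textbf{Proof of Corollary \ref{cor:feature}.}
Suppose every pivotal pair is balanced. Two strict orderings that generate the same probability vector agree on all pivotal pairs. One can be turned into the other by exchanges of adjacent alternatives, using only pairs on which the two orderings disagree. None of these exchanges changes $\Theta$.

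Now suppose that $\{1,2\}$ is pivotal and not balanced, and let $e_1$ be the first unit vector. There is a nonempty open set $D\subseteq V$ with the following property: for $v\in D$ and all small $\eta>0$, the vectors $v\pm\eta e_1$ have no ties and give different values of $\Theta$.

As in the proof of Theorem~\ref{th:main}C, for each pair $\{k,\ell\}$ the logit probability vectors with $v_k=v_\ell$ are zeros of a nonzero polynomial in $(p_1,p_O)$. Let $R$ be the product of these polynomials. The set $\{\Psi_{\No}(v)_O:v\in D\}$ is open, so Theorem~\ref{th:main}C gives $v\in D$ such that $R\neq0$ at $p=\Psi_{\No}(v)$. The logit indices generating $p$ then have no ties. By Proposition~\ref{prop:threshold}, applied to each pair, the logit ordering is constant near $p$. For small $\eta$, logit and probit therefore disagree about $\Theta$ at one of the two vectors $\Psi_{\No}(v\pm\eta e_1)$. $\blacksquare$

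\medskip\noindent\textbf{Proof of Corollary \ref{cor:all}.}
\emph{Sufficiency.} In each case, all columns of $C$ for a pair $(k,\ell)$ are multiples of one vector $(\theta,1-\theta)^\top$. In (i), $\theta=\frac12$. In (ii), $\theta=\omega_k/(\omega_k+\omega_\ell)$. In (iii), $\theta=\gamma_{\{h,k\}}/(\gamma_{\{h,k\}}+\gamma_{\{h,\ell\}})$ if $h\notin\{k,\ell\}$, and $\theta=0$ if $\ell=h$. So the pair is balanced. By \eqref{eq:threshold} and \eqref{eq:linear}, $v_k-v_\ell$ has the sign of $(1-\theta)(p_k-\pi_k^*)-\theta(p_\ell-\pi_\ell^*)$, which gives the scores.

\emph{Necessity.} Suppose every pair is balanced. We first show that $G$ is complete or a star. Let $k,a,b,\ell$ be a path on four distinct vertices. For the pair $\{k,\ell\}$, the vertices $a$ and $b$ lie in one block $K$. Both rows of $C_K$ are nonzero, so each is a positive multiple of the other. An active menu containing $b$ and $\ell$ therefore either contains $k$, or stays active when $\ell$ is replaced by $k$. Thus $k$ is adjacent to $b$, and by symmetry $a$ is adjacent to $\ell$. The same argument for the path $k,a,\ell,b$ shows that $k$ is adjacent to $\ell$.

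Take a maximal clique containing these four vertices. If an outside vertex $x$ is adjacent to a member $a'$, the paths $x,a',b',\ell'$ with $b',\ell'$ in the clique show that $x$ is adjacent to every member. This contradicts maximality, so $G$ is complete by connectedness. If instead $G$ has no path on four vertices, it is a triangle or a star. A star gives (iii).

Let $G$ be complete. Each pair now has one block, and the two rows of its matrix are positive multiples of each other. Replacing a member of an active non-singleton menu by a nonmember thus gives another active menu. If some active menu has size $n\geq3$, then all menus of size $n$ are active. Every pair then has a nonzero column with equal entries, so its two rows are equal. This gives (i).

Otherwise the active non-singleton menus are exactly the pairs. Balance gives $\gamma_{\{k,a\}}\gamma_{\{\ell,b\}}=\gamma_{\{k,b\}}\gamma_{\{\ell,a\}}$ for distinct $k,\ell,a,b$. For distinct $a,b\neq1$, the ratio $\gamma_{\{1,a\}}\gamma_{\{1,b\}}/\gamma_{\{a,b\}}$ is therefore unchanged when one of $a,b$ is replaced. So it is a constant, say $\omega_1^2$. Setting $\omega_a=\gamma_{\{1,a\}}/\omega_1$ gives (ii). $\blacksquare$

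\medskip\noindent\textbf{Proof of Theorem \ref{th:size}.}

\textbf{A.} Fix $v\in V$. Consider $\xi\in\R^J$ outside the finitely many hyperplanes $\xi_a-\xi_b=v_j-v_k$, where $a\neq b$ and $j\neq k$. Let $\bar y(v,\xi)\in\R^\Lambda$ be the vector of menu-level choice probabilities when $\varepsilon$ is a uniformly random permutation of $\xi$. Its set of values, $E(v)$, is contained in the finite grid $\{0,1/J!,\dots,1\}^\Lambda$. Its level sets are open and invariant under permutations.

By exchangeability, $y(v,F)=\int\bar y(v,\xi)\,dF(\xi)$. Every $F\in\cF$ gives each level set positive mass. Conversely, any positive masses summing to one arise from a member of $\cF$: multiply the standard normal density by a suitable constant on each level set. Hence
\begin{equation}\label{eq:Y}
\mathcal Y(v):=\{y(v,F):F\in\cF\}=\relint\operatorname{conv}E(v).
\end{equation}
Only finitely many sets $E(v)$ can occur, so \eqref{eq:factor} gives the first claim. The resulting union of polytopes is also the union of the graphs of the $T_F$. Its lower and upper envelopes in the coordinate $p_1$ are $\underline T$ and $\overline T$, which are therefore piecewise affine.

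\textbf{B.} Let $c$ attain $\delta$. Given $p\in\cQ$ and $F\in\cF$, take $u\in V$ with $\Psi_F(u)_O=p_O$. By \eqref{eq:factor},
\[
c\cdot(p-\pi^*)=p_1-T_F(p_O)+(M^\top c)\cdot\bigl(y(u,F)-y^*\bigr).
\]
All coordinates of $y$ and $y^*$ lie in $[0,1]$. The last term is thus at most $\delta$ in absolute value, and its values for two distributions differ by at most $\delta$. This proves the sign rule and the upper bound.

For the lower bound, fix $v$ as in Proposition~\ref{prop:indep}, chosen independently of $\gamma$. The convex set $\mathcal Y(v)$ contains $y(tv,\No)$ for all $t>0$, since normal unobservables can be rescaled. By Proposition~\ref{prop:indep} it lies in no affine hyperplane. It therefore contains a closed cube, with some centre $y^0$ and side $\kappa_J>0$. Neither depends on $\gamma$.

The number $\delta$ is the $\ell^1$ distance from row $1$ of $M$ to the span of rows $3,\dots,J$. By duality there is $z\in\R^\Lambda$ with
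\[
\|z\|_\infty\leq1,\qquad (Mz)_O=0,\qquad (Mz)_1=\delta .
\]
The points $y^0\pm\kappa_Jz/2$ belong to $\mathcal Y(v)$. By \eqref{eq:factor} they give two probability vectors, both generated with $v_1=v_2$, which have the same $p_O$ and whose first coordinates differ by $\kappa_J\delta$. This proves \eqref{eq:width}.

\textbf{C.} For $v\in V$, let $\rho_1$ and $\rho_3$ be the probabilities that $U_3$ is the largest and the smallest of the three utilities. Then $q_3^{\{1,2,3\}}=\rho_1$ and, by exchangeability, $q_3^{\{1,3\}}=(1+\rho_1-\rho_3)/2$. So $(\rho_1,\rho_3)$ are affine coordinates for $y$, and \eqref{eq:factor} becomes \eqref{eq:J3}.

Let $v_3>0$; by rescaling, take $v_3=3$. Alternative $3$ is first whenever it receives the largest coordinate of $\xi$, and it can be last only when it receives the smallest. Thus $E(v)$ lies in the trapezoid
\[
\rho_1\geq\tfrac13,\qquad0\leq\rho_3\leq\tfrac13,\qquad\rho_1+\rho_3\leq1 .
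\]
The choices $\xi=(0,4,8)$, $(0,4,5)$, $(0,1,5)$ and $(0,1,2)$ give its four vertices $(\frac13,\frac13)$, $(\frac23,\frac13)$, $(\frac13,0)$ and $(1,0)$. By \eqref{eq:Y}, the attainable $(\rho_1,\rho_3)$ form the interior of this trapezoid. Negating all utilities shows that $v_3<0$ gives the same set with $\rho_1$ and $\rho_3$ exchanged. The case $v_3=0$ gives only $p=\pi^*$.

Since $C$ is nonsingular, $\gamma_{\{1,2,3\}}>0$. Therefore
\[
p_3-\pi_3^*=\gamma_{\{1,2,3\}}\bigl(\rho_1-\tfrac13\bigr)+\tfrac12\bigl(\gamma_{\{1,3\}}+\gamma_{\{2,3\}}\bigr)(\rho_1-\rho_3)
\]
is positive on the first open trapezoid and negative on the second. For $r\neq\pi_3^*$, the set $\{T_F(r):F\in\cF\}$ is thus a section of one open convex polygon, and equals $(\underline T(r),\overline T(r))$. For $r=\pi_3^*$ it is a single point. By \eqref{eq:amb}, the ambiguous region is the image of the two open trapezoids. Each has area $1/6$, and the Jacobian of \eqref{eq:J3} has absolute value $|\det C|/4$. $\blacksquare$

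\section{Algebraic independence of probit choice probabilities}\label{app:probit}

A \emph{word} is a finite sequence $w=a_1\cdots a_n$ of positive real numbers, called letters. Its length is $|w|=n$. Define iterated integrals by
\[
I_\varnothing(t)=1,\qquad I_{aw}(t)=\int_0^te^{-a\tau^2}I_w(\tau)\,d\tau .
\]
The proof of the next lemma adapts that of Theorem 1 in \citet{DDMS}.

\begin{lemma}\label{lem:words}
The functions $e^{-bt^2}I_w(t)$ on $(0,\infty)$, where $b\in\R$ and $w$ is a word, are linearly independent over the field $\R(t)$ of rational functions.
\end{lemma}

\noindent\textbf{Proof.}
Suppose that $\sum_{w,b}f_{w,b}(t)e^{-bt^2}I_w(t)=0$ is a nontrivial finite relation. Choose it so that the largest length $n$ of a word that occurs is minimal. Subject to this, minimize the number of nonzero $f_{w,b}$ with $|w|=n$. After dividing by one of the corresponding factors $f_{w,b}e^{-bt^2}$, we may assume that $f_{w_0,0}=1$ for some $w_0$ of length $n$.

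Differentiation gives a relation of the same form, with coefficients
\[
\tilde f_{w,b}=f'_{w,b}-2bt\,f_{w,b}+\sum_{a>0}f_{aw,\,b-a}.
\]
The sum vanishes when $|w|\geq n$, and $\tilde f_{w_0,0}=0$. The new relation thus has no word longer than $n$, and has fewer terms of length $n$. By minimality, all its coefficients are zero. For $|w|=n$ this gives $f'_{w,b}=2btf_{w,b}$. Since $f_{w,b}$ is rational, it vanishes unless $b=0$.

If $n=0$, the original relation now reads $1=0$. Otherwise write $w_0=aw$. The equation $\tilde f_{w,a}=0$ says that $f=f_{w,a}$ satisfies
\[
f'-2at\,f+1=0 .
\]
This has no rational solution. A complex pole of $f$ would give $f'$ a pole of higher order. If $f$ is a nonzero polynomial, $tf$ has larger degree than the other terms. Finally, $f=0$ is not a solution. $\blacksquare$

\medskip
We also use two classical facts. The \emph{shuffle algebra} on a finite alphabet is the real vector space with the words as a basis, in which the product of two words is the sum of all their order-preserving interleavings. First, $w\mapsto I_w$ extends to a homomorphism from this algebra to the algebra of functions \citep{Ree}; this follows from the product rule by induction. Second, order the alphabet, and call a nonempty word \emph{Lyndon} if it is lexicographically smaller than each of its proper nonempty suffixes. Then the shuffle algebra is a polynomial algebra freely generated by the Lyndon words (\citealp{Rad}; see also \citealp[Theorem 6.1]{Reu}).

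By Lemma~\ref{lem:words} the homomorphism is injective. Hence, for any finite ordered alphabet of positive numbers,
\begin{equation}\label{eq:lyndon}
\text{the functions $I_w$, with $w$ Lyndon, are algebraically independent over $\R$.}
\end{equation}

\medskip\noindent\textbf{Proof of Proposition \ref{prop:indep}.}
We show that the functions $q_s^A(tv,\No)-1/|A|$, $(A,s)\in\Lambda$, are linearly independent linear combinations of the functions in \eqref{eq:lyndon}.

\emph{Step 1: Expansion in iterated integrals.}
Let the $U_j\sim\mathcal N(tv_j,1)$ be independent, and write $\bar U_B$ for their average over $B$. For $\varnothing\neq B\subseteq A$, put
\[
g_{B,A}(t)=P\bigl(\bar U_B>U_k\text{ for all }k\in A\setminus B\bigr).
\]
Thus $g_{A,A}=1$ and $g_{\{s\},A}(t)=q_s^A(tv,\No)$. For $k\notin B$, the ratio of the mean of $\bar U_B-U_k$ to its standard deviation is $t\lambda_{B,k}$, where
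\[
\lambda_{B,k}=\frac{\sum_{j\in B}v_j-|B|\,v_k}{\sqrt{|B|(|B|+1)}} .
\]

We differentiate this normal orthant probability in the usual way; see \citet{KT} for general recursions of this type. The constraint indexed by $k$ contributes $\lambda_{B,k}\phi(t\lambda_{B,k})$, where $\phi$ is the standard normal density, times the conditional probability of the other constraints given $\bar U_B=U_k$. On that event $\bar U_B=\bar U_{B\cup\{k\}}$. Moreover, $\bar U_B-U_k$ is uncorrelated with $\bar U_{B\cup\{k\}}$ and with all $U_j$, $j\notin B\cup\{k\}$, and hence is independent of them jointly. The conditional probability is therefore $g_{B\cup\{k\},A}(t)$, and
\[
g_{B,A}'(t)=\sum_{k\in A\setminus B}\lambda_{B,k}\,\phi(t\lambda_{B,k})\,g_{B\cup\{k\},A}(t).
\]

Integrating repeatedly from $0$ gives, for $(A,s)\in\Lambda$,
\begin{equation}\label{eq:expand}
q_s^A(tv,\No)-\frac1{|A|}
=\sum_{n=2}^{|A|}\ \sum_{(j_1,\dots,j_n)}g_{\{j_1,\dots,j_n\},A}(0)
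\Bigl(\prod_{i=1}^{n-1}\frac{\lambda_i}{\sqrt{2\pi}}\Bigr)I_{a_1\cdots a_{n-1}}(t).
\end{equation}
The inner sum runs over sequences of distinct elements of $A$ with $j_1=s$, and
\[
\lambda_i=\lambda_{\{j_1,\dots,j_i\},\,j_{i+1}},\qquad a_i=\lambda_i^2/2 .
\]
Each $\lambda_i$ is nonzero, because its numerator is an integer combination of $v_3,\dots,v_J$ in which $v_s$ has coefficient one.

\emph{Step 2: The words are Lyndon.}
Each $2a_i$ is the value of a quadratic form in $v_3,\dots,v_J$ with rational coefficients. By the algebraic independence of these numbers, the value determines the form. For $h\in O$, the coefficient of $v_h^2$ in the form is
\[
\frac1{i(i+1)}\ \text{ if }h\in\{j_1,\dots,j_i\},\qquad
\frac i{i+1}\ \text{ if }h=j_{i+1},\qquad0\ \text{ otherwise}.
\]
Since $j_1\in O$, the smallest positive one of these coefficients is $1/(i(i+1))$. Hence
\begin{equation}\label{eq:decode}
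\text{the letter $a_i$ determines both $i$ and the set $\{j_1,\dots,j_{i+1}\}\cap O$.}
\end{equation}
In particular, a letter that begins a word in one of the expansions \eqref{eq:expand} never occurs in a later position in any of them. Order the finitely many letters so that these initial letters come first. Every word in \eqref{eq:expand} is then Lyndon.

\emph{Step 3: Linear independence.}
Suppose that
\[
\sum_{(A,s)\in\Lambda}b_{A,s}\bigl(q_s^A(tv,\No)-1/|A|\bigr)=0\quad\text{for all }t>0,
\]
with $b\neq0$. Choose $(A,s)$ with $b_{A,s}\neq0$ and $|A|$ as large as possible. List all of $A$ in a sequence that starts with $j_1=s$ and $j_2=\min A$. Let $w$ be the associated word.

Suppose that $w$ arises from a sequence $(j_i')$ in the expansion of some $(A',s')$ with $b_{A',s'}\neq0$. This sequence has $|A|$ entries. By maximality, $|A'|=|A|$ and the sequence lists all of $A'$. By \eqref{eq:decode}, the last letter gives $A'\cap O=A\cap O$. The convention $2\in A\Rightarrow1\in A$ in the definition of $\Lambda$ then gives $A'=A$. The first letter gives $s'\in\{s,\min A\}$, and $s'\neq\min A$, so $s'=s$.

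Applying \eqref{eq:decode} to the letters in turn now shows that $(j_i')$ differs from $(j_i)$ at most by exchanging the labels $1$ and $2$. Since $v_1=v_2$, this exchange does not change any $\lambda_i$. As $g_{A,A}=1$, the total coefficient of $I_w$ in the relation is a nonzero multiple of $b_{A,s}$. This contradicts Lemma~\ref{lem:words}.

Linearly independent linear forms in algebraically independent elements are themselves algebraically independent. By \eqref{eq:lyndon}, the coordinates of $y(tv,\No)-y^*$, and hence those of $y(tv,\No)$, are algebraically independent over $\R$. $\blacksquare$

\end{document}
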